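# Bounds on Tail Probabilities from the Variance Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that tail probabilities in two exponential families can be compared by comparing their variance functions. For variance functions with real zeros on the positive half-line's complement, moving a zero towards the origin or adding a new zero increases the distribution function when the observation and its signed log-likelihood are held fixed. The continuous families of this class include all Tweedie families of power at least 2. In each of them the signed log-likelihood of the sample mean increases stochastically with the sample size, and is therefore dominated by the standard Gaussian. The discrete families are bounded by negative binomial, Poisson and Gaussian distributions. We also treat the arcsine and hyperbolic families, so that an inequality valid for every sample size is now available for each of the twelve types of exponential families with variance function of degree at most 3. This answers two questions of Harremoës. The proofs use no formula for the densities.

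## 1 Introduction

Let $\bar X_n$ be the average of $n$ independent observations with mean $\mu$ from a natural exponential family with variance function $V$. Near $\mu$ the distribution of $\bar X_n$ is described by the central limit theorem. Further out, the tail beyond $x$ decays roughly like $\exp(-nD(x\Vert\mu))$, where

$$D(x\Vert\mu)=\int_x^\mu\frac{u-x}{V(u)}\,du .$$

The signed log-likelihood $G_n(x)=\pm[2nD(x\Vert\mu)]^{1/2}$, taken with the sign of $x-\mu$, serves in both regions. If $\Phi$ is the standard Gaussian distribution function, then $\Phi(G_n(x))$ approximates $\Pr(\bar X_n\le x)$, and the error is well understood as $n\to\infty$ [2, 12].

For a fixed $n$, inequalities between these two numbers have been found one family at a time. Alfers and Dinges [1] studied Beta and Gamma distributions, Harremoës and Tusnády [8] Gamma and Poisson distributions, and Zubkov and Serov [17] binomial distributions. Harremoës [7] added the inverse Gaussian and negative binomial distributions. He also showed that the convergence to the Gaussian is monotone in the Gamma and inverse Gaussian families. His proofs for continuous families use that the saddle-point approximation is exact up to a constant, which happens only in these two families and the Gaussian [5, 6].

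Two questions are left open at the end of [7]. Can bounds on the tails be derived directly from properties of the variance function? Is there a sharp inequality for every family with a polynomial variance function of degree at most 3, as classified by Morris [13] and by Letac and Mora [11]?

We answer both. Our main result, Theorem 1, compares families with variance functions of the form

$$V(m)=c\,m^{p}\prod_{i=1}^r(1+\alpha_i m)^{p_i},\qquad m>0. \tag{1}$$

It says that the distribution function increases with $c$ and with every $\alpha_i$ when the observation and its signed log-likelihood are held fixed. For $p\ge2$ the same method gives, for every mean and every real $z$,

$$\Pr\big(G_1(\bar X_1)\le z\big)\ \ge\ \Pr\big(G_2(\bar X_2)\le z\big)\ \ge\ \cdots\ \ge\ \Phi(z).$$

The domination inequalities of [7] are the cases $V=cm^2$ and $V=cm^3$. For most other members of (1) no closed formula for the density is available.

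We use "increasing" and "decreasing" in the weak sense. A smooth function on a half-line $(-\infty,b)$ is *absolutely monotone* if it is nonnegative together with all its derivatives. Sums, products, mixtures and exponentials of such functions are absolutely monotone. By Bernstein's theorem they are exactly the functions $\int e^{\beta v}\,\xi(dv)$ with $\xi$ a positive measure on $[0,\infty)$.

Section 2 describes how a tail probability moves when the variance function is deformed, and Section 3 applies this to (1). The consequences for continuous and discrete families are drawn in Sections 4 and 5. The families of degree at most 3 with non-real zeros need separate arguments, which are given in Sections 6 and 7. We end with a summary and a discussion of the hypotheses.

## 2 The signed log-likelihood under a change of variance function

Until Section 7, every exponential family $(P^\mu)$ is concentrated on $[0,\infty)$ and its mean $\mu$ ranges over $(0,\infty)$. The number $D(x\Vert\mu)$ is the information divergence of $P^x$ from $P^\mu$ [7, Lemma 1]. The signed log-likelihood

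$$G(x;\mu)=\operatorname{sign}(x-\mu)\,[2D(x\Vert\mu)]^{1/2}$$

is strictly increasing in $x$ and strictly decreasing in $\mu$. It is invariant under scaling: $X/a$ belongs to the family with variance function $V(am)/a^2$, and its signed log-likelihood at $x/a$ is $G(x;\mu)$.

Fix an observation $x>0$. We normalize the natural parameter of $P^m$ as

$$\beta=\int_x^m\frac{du}{V(u)} .$$

It ranges over a half-line $(-\infty,\beta^*)$ with $\beta^*\le\infty$. Functions of $m$ will be regarded as functions of $\beta$, with $dm/d\beta=V(m)$. The cumulant generating function $\Lambda$ of $X-x$ under $P^x$ satisfies

$$\Lambda(\beta)=D(x\Vert m),\qquad \Lambda'(\beta)=m-x .$$

Our first lemma concerns an equation of the kind that governs continuous state branching processes [10]. Here the state may be negative.

**Lemma 1.** *Let $Y_t$, $t_0\le t\le t_1$, be random variables with a common lower bound, and put $M_t(s)=E[e^{sY_t}]$ for $s<0$. Assume that $M_t(s)$ is continuously differentiable in $(t,s)$ and that*

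$$\partial_tM_t(s)=s\,\chi_t(s)\,M_t'(s), \tag{2}$$

*where $\chi_t(s)$ is continuous in $(t,s)$ and absolutely monotone in $s$. Then $\Pr(Y_{t_0}<0)\le\Pr(Y_{t_1}<0)$. If all $Y_t$ are integer valued, then also $\Pr(Y_{t_0}\le0)\le\Pr(Y_{t_1}\le0)$.*

*Proof.* Let $F_t$ be the distribution function of $Y_t$. Since $\int e^{sy}F_t(y)\,dy=-M_t(s)/s$, Equation (2) gives

$$\int e^{sy}\big(F_{t_1}(y)-F_{t_0}(y)\big)\,dy=-\int_{t_0}^{t_1}\chi_t(s)M_t'(s)\,dt .$$

The function $\chi_t$ is the Laplace transform of a positive measure $\xi_t$ on $[0,\infty)$. The function $M_t'$ is the transform of $\kappa_t^+-\kappa_t^-$, where $\kappa_t^\pm(dy)=\max(\pm y,0)\,F_t(dy)$. These measures depend continuously on $t$ in the vague topology, so we may define

$$\lambda^\pm=\int_{t_0}^{t_1}\xi_t*\kappa_t^\pm\,dt .$$

The transforms of $\lambda^\pm$ are finite for $s<0$, because $|y|e^{sy}$ is bounded on a half-line containing all the supports. By uniqueness of Laplace transforms,

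$$\big(F_{t_1}(y)-F_{t_0}(y)\big)\,dy=\lambda^-(dy)-\lambda^+(dy).$$

The measure $\lambda^+$ vanishes on $(-\infty,0)$, and in the integer valued case it vanishes on $(-\infty,1)$. Hence $F_{t_1}\ge F_{t_0}$ almost everywhere on these intervals. Letting $y$ tend to $0$ from the left, respectively from the right, proves the lemma. ∎

Write $m_\theta=\theta m+(1-\theta)x$. Given a smooth function $h$ on $(0,\infty)$, choose $\Psi$ with $\Psi''(m)=h(m)/V(m)$ and put

$$\Omega=\frac{\Psi(m)-\Psi(x)}{m-x}-\Psi'(x)=\int_0^1\big(\Psi'(m_\theta)-\Psi'(x)\big)\,d\theta . \tag{3}$$

This does not depend on the choice of $\Psi$, and

$$\frac{d\Omega}{d\beta}=\int_0^1\theta\,h(m_\theta)\,\frac{V(m)}{V(m_\theta)}\,d\theta . \tag{4}$$

**Definition 1.** The function $h$ is *admissible* for $(V,x)$ if (4) is an absolutely monotone function of $\beta$.

The admissible functions form a convex cone.

**Proposition 1.** *Let $V_t$ be variance functions such that $V_t(m)$ is smooth in $(t,m)$ and $h_t=\partial_t\ln V_t$ is admissible for $(V_t,x)$. Let $X_t$ belong to the family of $V_t$, and assume that its signed log-likelihood at $x$ has the same value $z$ for all $t$. Then $\Pr(X_t<x)$ is increasing in $t$. If $x$ and all $X_t$ are integer valued, then $\Pr(X_t\le x)$ is increasing too.*

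*Proof.* We differentiate the identity

$$\Lambda_t\Big(\int_x^m\frac{du}{V_t(u)}\Big)=\int_x^m\frac{u-x}{V_t(u)}\,du$$

with respect to $t$, keeping $m$ fixed. Using $\Lambda_t'=m-x$ and Taylor's formula we get

$$\partial_t\Lambda_t=\int_x^m(m-u)\frac{h_t(u)}{V_t(u)}\,du=\Omega_t\,\Lambda_t' ,$$

where $\Omega_t$ is the function (3) for $h_t$ and $V_t$, written as a function of $\beta$.

The natural parameter $b_t$ of $X_t$ satisfies $\Lambda_t(b_t)=z^2/2$. If $z\neq0$, implicit differentiation gives $db_t/dt=-\Omega_t(b_t)$. This also holds for $z=0$, since then $b_t=0$ and $\Omega_t(0)=0$.

The variable $Y_t=X_t-x$ has $M_t(s)=\exp(\Lambda_t(b_t+s)-z^2/2)$, and therefore

$$\partial_tM_t(s)=\big(\Omega_t(b_t+s)-\Omega_t(b_t)\big)M_t'(s).$$

This is (2) with

$$\chi_t(s)=\int_0^1\Omega_t'(b_t+\theta s)\,d\theta , \tag{5}$$

which is absolutely monotone by admissibility. Lemma 1 completes the proof. ∎

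## 3 Variance functions with real zeros

**Definition 2.** Let $V$ have the form (1) with $c>0$, $\alpha_i\ge0$ and real exponents $p_i\ge0$. We say that $V$ is of *continuous type* if $p\ge2$. We say that $V$ is of *discrete type* if $c=p=p_1=1$ and $\alpha_1\ge\alpha_i$ for all $i$.

Consider a polynomial that is positive on $(0,\infty)$, vanishes at $0$ and has only real zeros. It is of continuous type if the zero at $0$ is multiple. Otherwise it is of discrete type after a change of scale. The definition also covers the Tweedie functions $cm^p$ with $p\ge2$ [9] and the count models $m(1+\alpha m)^r$ of [4].

Put $y_\gamma=m/(1+\gamma m)$. In the next lemma $\alpha$ and $\gamma$ range over $[0,\infty)$ for the continuous type and over $[0,\alpha_1]$ for the discrete type.

**Lemma 2.** *The functions*

$$y_\gamma\qquad\text{and}\qquad\Big(\frac{1+\alpha m}{1+\gamma m}\Big)^{q},\quad \gamma\le\alpha,\ q\ge0,$$

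*are absolutely monotone in $\beta$. For the continuous type so is $y_\gamma^q$ for every $q\ge0$.*

*Proof.* Call a function $j$-positive if its derivatives with respect to $\beta$ of orders $0,\dots,j$ are nonnegative. We prove by induction that all the listed functions are $j$-positive. This is clear for $j=0$, so assume it for some $j$.

For the discrete type,

$$\frac{dy_\gamma}{d\beta}=\frac{V(m)}{(1+\gamma m)^2}=y_\gamma\cdot\frac{1+\alpha_1m}{1+\gamma m}\prod_{i\ge2}(1+\alpha_im)^{p_i}.$$

For the continuous type,

$$\frac{d\,y_\gamma^q}{d\beta}=cq\,y_\gamma^{q+1}\,y_0^{p-2}\prod_i(1+\alpha_im)^{p_i}.$$

Every factor on the right is $j$-positive. Hence $y_\gamma$, respectively $y_\gamma^q$, is $(j+1)$-positive. The same then holds for

$$\Big(\frac{1+\alpha m}{1+\gamma m}\Big)^{q}=\exp\Big(q\int_\gamma^\alpha y_\delta\,d\delta\Big),$$

which completes the induction. ∎

That such a $V$ is a variance function now follows by an argument of Bar-Lev [3]. Since $m=y_0$ is absolutely monotone and tends to $0$ as $\beta\to-\infty$, we have $m=\int e^{\beta v}\eta(dv)$ for a positive measure $\eta$ on $(0,\infty)$. The infinitely divisible distributions on $[0,\infty)$ with no drift and Lévy measures $v^{-1}e^{\beta v}\eta(dv)$ form an exponential family with variance function $V$. The Lévy measure of $P^\mu$ has total mass

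$$\int_0^\mu \frac{u\,du}{V(u)}=D(0\Vert\mu).$$

For the continuous type this mass is infinite, so $P^\mu$ has no atoms [14, Theorem 27.4], and $G(\,\cdot\,;\mu)$ maps $(0,\infty)$ onto $\mathbb R$.

For the discrete type, $e^\beta$ is an analytic function of $m$ with a simple zero at $0$, so $m$ is a power series in $e^\beta$. Hence $\eta$ and $P^\mu$ are concentrated on the integers, and $P^\mu(\{0\})=e^{-D(0\Vert\mu)}$.

**Lemma 3.** *For either type and every $x>0$, the functions $h(m)=m/(1+\alpha_im)$ are admissible for $(V,x)$. For the continuous type the constant $h=1$ is admissible as well.*

*Proof.* It suffices to show that the integrand in (4) is absolutely monotone for $0<\theta<1$. The function $1+\alpha_jm_\theta$ is a positive constant times $1+\gamma_jm$, where

$$\gamma_j=\frac{\theta\alpha_j}{1+(1-\theta)\alpha_jx}\le\alpha_j .$$

By Lemma 2, the functions $m/(1+\alpha_im_\theta)$ and

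$$S=\prod_j\Big(\frac{1+\alpha_jm}{1+\alpha_jm_\theta}\Big)^{p_j}$$

are therefore absolutely monotone. Moreover $m/m_\theta$ is a positive multiple of $y_\gamma$ with $\gamma=\theta/((1-\theta)x)$. For the continuous type all its nonnegative powers are thus absolutely monotone.

For the two choices of $h$, the function $h(m_\theta)V(m)/V(m_\theta)$ equals

$$\frac{m}{1+\alpha_im_\theta}\Big(\frac m{m_\theta}\Big)^{p-1}S\qquad\text{and}\qquad\Big(\frac m{m_\theta}\Big)^{p}S .$$

For the discrete type only the first is needed, and there $p-1=0$. ∎

**Theorem 1.** *Let $V$ and $\tilde V$ be both of continuous type or both of discrete type, with the same exponents and with*

$$c\le\tilde c,\qquad \alpha_i\le\tilde\alpha_i\quad(i=1,\dots,r).$$

*Let $X$ and $\tilde X$ belong to the corresponding families and have means $\mu$ and $\tilde\mu$. Let $x>0$, with $x$ an integer in the discrete case. If*

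$$G(x;\mu)=\tilde G(x;\tilde\mu),$$

*then*

$$\Pr(X<x)\le\Pr(\tilde X<x)\qquad\text{and}\qquad\Pr(X\le x)\le\Pr(\tilde X\le x).$$

Since $\alpha_i=0$ is allowed, $\tilde V$ may contain factors that are absent from $V$.

*Proof.* Interpolate the parameters linearly. This gives variance functions $V_t$, $0\le t\le1$, of the same type, with $V\le V_t\le\tilde V$.

Let $z$ be the common signed log-likelihood. Since $V_t\le\tilde V$, we have $D_t(x\Vert\tilde\mu)\ge z^2/2$. So some mean $\mu_t$ between $x$ and $\tilde\mu$ satisfies $G_t(x;\mu_t)=z$. The function

$$\partial_t\ln V_t(m)=\frac{\tilde c-c}{c(t)}+\sum_ip_i(\tilde\alpha_i-\alpha_i)\frac{m}{1+\alpha_i(t)m}$$

is admissible by Lemma 3, the first term being zero in the discrete case. The theorem follows from Proposition 1 and the absence of atoms in the continuous case. ∎

## 4 Inequalities for continuous families

Let $H_a$ be the distribution function of the signed log-likelihood of a Gamma variable with shape $a$. The variance function of this family is $m^2/a$, and $H_a$ does not depend on the scale.

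**Theorem 2.** *Let $V$ be of continuous type and let $X$ have distribution $P^\mu$. Then $G(X;\mu)$ is stochastically decreasing in $\mu$. If $p=2$, it is dominated by the signed log-likelihood of a Gamma variable with shape $1/c$, that is,*

$$H_{1/c}\big(G(x;\mu)\big)\le\Pr(X\le x)\qquad\text{for all }x>0 .$$

*Proof.* Let $X_0,X_1$ have means $\mu_0\le\mu_1$. Fix $z$ and define $x_j$ by $G(x_j;\mu_j)=z$. Then $x_0\le x_1$.

The variable $X_j/x_j$ has a variance function of the form (1) with parameters $cx_j^{p-2}$ and $\alpha_ix_j$, and its signed log-likelihood at $1$ is $z$. Theorem 1 gives $\Pr(X_0\le x_0)\le\Pr(X_1\le x_1)$, which is the first claim. The second claim is Theorem 1 applied to $cm^2$ and $V$. ∎

We turn to the sample size. The average of $n$ observations has variance function $V/n$. When $\mu$ and a negative $z$ are fixed, the observation $x$ increases with $n$, and this works against the decrease of $V/n$. We therefore need an admissible function beyond those of Lemma 3.

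A *complete Bernstein function* is a function on $(0,\infty)$ of the form

$$f(m)=a+\int_{[0,\infty)}\frac{m}{1+\gamma m}\,\nu(d\gamma) \tag{6}$$

with $a\ge0$ and $\nu$ a positive measure. Equivalently, $f$ is nonnegative and has an analytic continuation with nonnegative imaginary part in the upper half-plane. These functions form a convex cone that is closed under composition and finite pointwise limits [15, Chapters 6 and 7].

It follows that the flow of a complete Bernstein function $f$ consists of complete Bernstein functions. Indeed, for $t\ge0$ the solution of $\partial_tU_t=f(U_t)$, $U_0(m)=m$, is the limit of the $j$-fold iterates of $m\mapsto m+tf(m)/j$.

For $V$ of continuous type put

$$\varepsilon(m)=\frac{mV'(m)}{V(m)}-2,\qquad \sigma(m)=\int_m^\infty\frac{du}{V(u)},\qquad A(m)=\frac1{\sigma(m)}\int_m^\infty\frac{u\,du}{V(u)} .$$

**Lemma 4.** *If $V$ is of continuous type and $\rho$ is a real number with $(1+\rho)x\le A(x)$, then $1-\rho\varepsilon$ is admissible for $(V,x)$.*

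*Proof.* If $V=cm^2$, then $\varepsilon=0$ and Lemma 3 applies. Otherwise $V$ grows like a power greater than 2, so $A$ is finite. The function

$$\varepsilon(m)=p-2+\sum_i\frac{p_i\alpha_im}{1+\alpha_im}$$

is admissible by Lemma 3. We may therefore assume that $(1+\rho)x=A(x)$.

First we show that $A$ is a complete Bernstein function. The function $V'/V$ maps the upper half-plane into the lower one, so $V/V'$ is a complete Bernstein function. Its flow $U_t$ satisfies $V(U_t(m))=e^tV(m)$. The substitution $u=U_t(m)$ gives

$$V(m)\sigma(m)=\int_0^\infty e^{-t}\,\frac{V}{V'}\big(U_t(m)\big)\,dt ,$$

so $V\sigma$ is a complete Bernstein function. Its flow $W_t$ satisfies $\sigma(W_t(m))=e^{-t}\sigma(m)$. The substitution $u=W_t(m)$ gives

$$A(m)=\int_0^\infty e^{-t}W_t(m)\,dt ,$$

which is again a complete Bernstein function.

Next we show that $m$ is a complete Bernstein function of $T=1/\sigma(m)$. (Related results on inverse functions are due to Uchiyama [16].) Put

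$$g(T)=\Big(\frac{T}{c(p-1)}\Big)^{1/(p-1)} .$$

This is a complete Bernstein function because $p\ge2$, and $T\sigma(g(T))\to1$ as $T\to0$. Hence

$$\sigma\big(W_t(g(e^{-t}T))\big)=e^{-t}\sigma\big(g(e^{-t}T)\big)\to 1/T\qquad(t\to\infty).$$

So $\sigma^{-1}(1/T)$ is the pointwise limit of the complete Bernstein functions $W_t(g(e^{-t}T))$.

Finally we compute $\Omega$. Differentiation with respect to $m$ shows that $(\sigma A-m\sigma)''=1/V$ and $(m\sigma)''=\varepsilon/V$. For $h=1-\rho\varepsilon$ we may thus take

$$\Psi(m)=\sigma(m)\Big(A(m)-\frac{mA(x)}x\Big),$$

which vanishes at $x$. By (3), $\Omega=-\sigma C-\Psi'(x)$, where

$$C(m)=\frac{mA(x)/x-A(m)}{m-x}.$$

If $A$ is written in the form (6), then

$$C(m)=\frac ax+\int\frac{\gamma}{1+\gamma x}\cdot\frac{m}{1+\gamma m}\,\nu(d\gamma).$$

So $C$ is a complete Bernstein function of $m$, and hence of $1/\sigma$. This means that $C=a_1+\int(\sigma+\gamma)^{-1}\nu_1(d\gamma)$ with $a_1\ge0$ and $\nu_1$ positive. Since $\sigma=\beta^*-\beta$, we obtain

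$$\frac{d\Omega}{d\beta}=\frac{d(\sigma C)}{d\sigma}=a_1+\int\frac{\gamma}{(\beta^*-\beta+\gamma)^2}\,\nu_1(d\gamma),$$

which is absolutely monotone. ∎

For real $n>0$, let $\bar X_n$ have mean $\mu$ in the family with variance function $V/n$. Its signed log-likelihood is $G_n=n^{1/2}G(\,\cdot\,;\mu)$. For integer $n$ this agrees with the notation of the introduction.

**Theorem 3.** *If $V$ is of continuous type, then $G_n(\bar X_n)$ is stochastically increasing in $n$ and is dominated by the standard Gaussian. In particular,*

$$\Phi\big(G_n(x)\big)\le\Pr(\bar X_n\le x)\qquad\text{for all }n,\mu,x>0 .$$

*Proof.* Fix $z$, write $n=e^{-t}$, and define $x_t$ by $G_n(x_t)=z$. The variable $\bar X_n/x_t$ has signed log-likelihood $z$ at $1$. Its variance function

$$V_t(m)=e^t\,V(x_tm)/x_t^2$$

is of continuous type. Let $\varepsilon_t$ and $A_t$ be the functions $\varepsilon$ and $A$ belonging to $V_t$. Then

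$$\partial_t\ln V_t=1-\rho_t\varepsilon_t,\qquad \rho_t=-\frac{d\ln x_t}{dt},\qquad A_t(1)=\frac{A(x_t)}{x_t}.$$

If $z\ne0$, differentiation of $D(x_t\Vert\mu)=e^tz^2/2$ gives

$$(1+\rho_t)x_t=\int_{x_t}^\mu\frac{u\,du}{V(u)}\Big/\int_{x_t}^\mu\frac{du}{V(u)} .$$

The right side is the average of $u$ with weight $1/V$ between $x_t$ and $\mu$. It is at most the average over $(x_t,\infty)$, which is $A(x_t)$. So $1+\rho_t\le A_t(1)$. If $z=0$, then $\rho_t=0$ and the same inequality holds.

By Lemma 4 and Proposition 1, the probability $\Pr(G_n(\bar X_n)\le z)=\Pr(\bar X_n<x_t)$ is increasing in $t$, that is, decreasing in $n$. Since $G(x;\mu)\sim(x-\mu)/V(\mu)^{1/2}$ as $x\to\mu$, the central limit theorem shows that its limit as $n\to\infty$ is $\Phi(z)$. ∎

## 5 Inequalities for discrete families

We use two known inequalities. Let $k$ be a positive integer.

If $L$ is a Poisson variable with signed log-likelihood $z$ at $k$, then $\Phi(z)\le\Pr(L\le k)$; see [8] or [7, Corollary 3]. If $N$ is negative binomial with variance function $m(1+\alpha m)$, $\alpha>0$, and has signed log-likelihood $z$ at $k$, then $H_{1/\alpha}(z)\le\Pr(N\le k)$ [7, Theorem 7].

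**Theorem 4.** *Let $V$ be of discrete type with $\alpha_1>0$, let $X$ have distribution $P^\mu$, and let $k\ge1$ be an integer. Let $L$ be Poisson and let $N$ be negative binomial with variance function $m(1+\alpha_1m)$. Choose their means so that both have signed log-likelihood $z=G(k;\mu)$ at $k$. Then*

$$\Phi(z)\le\Pr(L\le k)\le\Pr(N\le k)\le\Pr(X\le k)$$

*and*

$$\Pr(L<k)\le\Pr(N<k)\le\Pr(X<k).$$

*Moreover $H_{1/\alpha_1}(z)\le\Pr(X\le k)$.*

*Proof.* In the Poisson and negative binomial families, $D(k\Vert m)$ tends to infinity both as $m\to0$ and as $m\to\infty$, so the required means exist. Apply Theorem 1 to the parameter vectors

$$(0,0,\dots,0),\qqu(\alpha_1,0,\dots,0),\qquad(\alpha_1,\alpha_2,\dots,\alpha_r),$$

and combine the result with the two quoted inequalities. ∎

The bounds by $\Phi(z)$ and $H_{1/\alpha_1}(z)$ also hold for $k=0$. In that case $z<0$ and $\Pr(X=0)=e^{-z^2/2}$, so they are the Chernoff bounds for the Gaussian and Gamma distributions.

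## 6 Arcsine distributions

The strict and large arcsine families [11] are infinitely divisible families on the nonnegative integers with

$$V(m)=m+c_2m^2+c_3m^3,\qquad c_2\ge0,\quad c_2^2<4c_3 .$$

We use the method of Zubkov and Serov [17], which is to differentiate the difference between the two sides with respect to the parameter. The new difficulty is that $D(k\Vert\mu)$ stays bounded as $\mu\to\infty$, so the sign of the difference at that end is not evident. We get around this by continuing to negative values of $1/\mu$.

**Theorem 5.** *If $X$ has a strict or large arcsine distribution with mean $\mu$, then*

$$\Phi\big(G(k;\mu)\big)\le\Pr(X\le k)\qquad\text{for all integers }k\ge0 .$$

*Proof.* The case $k=0$ is treated as above, so let $k\ge1$. Put $q_i=P^k(\{i\})$ and $Q(u)=u^2+c_2u+c_3$. The polynomial $Q$ is positive on $\mathbb R$. For all real $u$ define

$$w=\exp\Big(-\int_{1/k}^u\frac{v\,dv}{Q(v)}\Big),\qquad D=\int_{1/k}^u\frac{kv-1}{Q(v)}\,dv,\qquad F=e^{-D}\sum_{i=0}^kq_iw^{i-k},$$

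and $G=\operatorname{sign}(ku-1)(2D)^{1/2}$. For $u=1/\mu>0$ we have $w=e^\beta$, $G=G(k;\mu)$ and $F=\Pr(X\le k)$.

With $u_\theta=\theta u+(1-\theta)/k$ we can write

$$G=(ku-1)\,\ell,\qquad \ell=\Big[\frac2k\int_0^1\frac{\theta\,d\theta}{Q(u_\theta)}\Big]^{1/2}. \tag{7}$$

The difference $\delta=F-\Phi(G)$ has derivative

$$\frac{d\delta}{du}=\frac{e^{-D}}{Q\,\ell}\Big(R\,\ell-(2\pi)^{-1/2}\Big),\qquad R=\sum_{i=0}^k(1-iu)\,q_iw^{i-k}. \tag{8}$$

As $u\to\infty$ we have $F\to1$. As $u\to-\infty$ we have $G\to-\infty$, while $F\ge0$. So $\liminf\delta\ge0$ at both ends. It suffices to prove that $R\ell$ is decreasing in $u$, for then $d\delta/du$ can change sign only from positive to negative.

*The case $u>0$.* Since $Q$ increases on $[0,\infty)$, the function $\ell$ is decreasing. By infinite divisibility, $\mu$ is a power series in $w$ with nonnegative coefficients. We have

$$\frac{d(wu)}{dw}=u-\frac{Q(u)}u=-(c_2+c_3\mu),$$

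so that

$$u=\frac{g_0}w-\sum_{j\ge1}g_jw^{j-1}\qquad\text{with all }g_j\ge0 .$$

Inserting this in (8) expresses $R$ as a Laurent series in $w$ in which all positive powers have nonnegative coefficients. On the other hand, $E[1-uX]=0$ gives

$$R=\sum_{i>k}(iu-1)\,q_iw^{i-k},$$

which tends to $(k+1)g_0q_{k+1}\ge0$ as $w\to0$. The Laurent series therefore has no negative powers and a nonnegative constant term. Thus $R$ is nonnegative and increasing in $w$. As $w$ decreases with $u$, the product $R\ell$ is decreasing in $u$.

*The case $u\le0$.* Now $w$ increases with $u$. From $\ell^2=2D/(ku-1)^2$ we get

$$\frac{d}{du}\ln\frac\ell w=\frac{\ell^{-2}-k(c_2u+c_3)-u}{(ku-1)\,Q(u)} .$$

By (7), $\ell^{-2}\ge k\min_\theta Q(u_\theta)\ge k(c_2u+c_3)$, because $u_\theta\ge u$. The numerator is thus nonnegative and the denominator is negative, so $\ell/w$ is decreasing. Hence every term of

$$R\ell=-q_kG+\sum_{i<k}q_i\,(1-iu)\,w^{i-k+1}\,\frac\ell w$$

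is decreasing in $u$. This proves the theorem. ∎

## 7 Hyperbolic distributions

The hyperbolic families [13] are concentrated on the whole real line and have variance function $V(m)=(1+m^2)/n$ with $n>0$. If $X$ has mean $\tan\omega$, then $nX$ has moment generating function $[\cos\omega/\cos(\omega+s)]^n$. The skewness changes sign with the mean, and we obtain two-sided bounds in terms of Gamma distributions.

**Theorem 6.** *If $X$ has mean $\mu$ in the family with variance function $(1+m^2)/n$, then $G(X;\mu)$ is stochastically decreasing in $\mu$. For all real $z$,*

$$1-H_n(-z)\le\Pr\big(G(X;\mu)\le z\big)\le H_n(z).$$

*The two bounds are the limits as $\mu\to-\infty$ and $\mu\to\infty$.*

*Proof.* Fix $z$. The equation $G(x;\mu)=z$ defines an increasing bijection between $x\in\mathbb R$ and $\mu\in\mathbb R$, and we use $x$ as the parameter. Put $Y=n(X-x)$, so that the probability in question is $\Pr(Y\le0)$.

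Under $P^x$ the cumulant generating function of $Y$ is

$$\Lambda_x(v)=-n\ln(\cos v-x\sin v)-nxv .$$

Direct differentiation gives $\partial_x\Lambda_x=\Omega_x\Lambda_x'$ with

$$\Omega_x(v)=\frac{1-v\cot v+xv}{1+x^2}.$$

The distribution $P^\mu$ has natural parameter $b=\arctan\mu-\arctan x\in(-\pi,\pi)$. As in the proof of Proposition 1, the moment generating function $M$ of $Y$ satisfies $\partial_xM=s\chi M'$, with $\chi$ given by (5). We use this equation for imaginary $s$.

From the expansion

$$1-v\cot v=\sum_{j\ge1}\frac{2v^2}{j^2\pi^2-v^2}=\sum_{j\ge1}\int_{\mathbb R}(e^{vy}-1)\,j\pi e^{-j\pi|y|}\,dy$$

we obtain

$$\Omega_x''(v)=\frac1{1+x^2}\int_{\mathbb R}e^{vy}\frac{\pi y^2}{4\sinh^2(\pi y/2)}\,dy,\qquad|\operatorname{Re}v|<\pi .$$

Therefore $\chi'(it)=\int_0^1\theta\,\Omega_x''(b+i\theta t)\,d\theta$ is the Fourier transform of a finite positive measure $\zeta$.

The functions $M(it)$ and $M'(it)$ decay exponentially and $\chi(it)$ grows at most linearly, locally uniformly in $x$. We may thus differentiate the inversion formula

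$$\Pr(Y\le0)=\frac12-\frac1\pi\int_0^\infty\frac{\operatorname{Im}M(it)}t\,dt$$

and integrate by parts. This gives

$$\frac{d}{dx}\Pr(Y\le0)=-\frac1{2\pi}\int_{\mathbb R}\chi(it)M'(it)\,dt=\frac1{2\pi}\int_{\mathbb R}\chi'(it)M(it)\,dt .$$

The last expression is the value at $0$ of the continuous density of the convolution of $\zeta$ with the distribution of $Y$. It is nonnegative, which proves the monotonicity.

As $x\to\infty$ we have $\Lambda_x(v/x)\to-n\ln(1-v)-nv$, locally uniformly for $v<1$. Hence $xb$ converges, and so does the moment generating function of $Y/x$ near $0$. The limit distribution is that of $W-n$, where $W$ is Gamma distributed with shape $n$ and has signed log-likelihood $z$ at $n$. So $\Pr(Y\le0)\to H_n(z)$. The other limit follows by symmetry. ∎

## 8 Summary

The first group of results holds for variance functions of the form (1), of any degree.

| Type | Held fixed | Increased | Effect | Theorem |
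|---|---|---|---|---|
| Both | $x$ and $G(x;\mu)$ | any $\alpha_i$ | $\Pr(X<x)$ and $\Pr(X\le x)$ increase | 1 |
| Continuous | $x$ and $G(x;\mu)$ | $c$ | $\Pr(X\le x)$ increases | 1 |
| Continuous | $V$ | $\mu$ | $G(X;\mu)$ decreases stochastically | 2 |
| Continuous | $V$ and $\mu$ | $n$ | $G_n(\bar X_n)$ increases stochastically | 3 |

*Table 1. Comparison results.*

Up to affine maps and convolution powers, there are twelve types of families with polynomial variance function of degree at most 3 [11, 13]. They are listed in Table 2, where $x$ is a point of the support, $z=G(x;\mu)$ and $F=\Pr(X\le x)$. Every row is sharp in the sense that the difference between the two sides tends to zero along a sequence of distributions of that type.

| Family | Variance function | Inequality | Source |
|---|---|---|---|
| Gaussian | $c$ | $\Phi(z)=F$ | |
| Poisson | $m$ | $\Phi(z)\le F$ | [8] |
| Binomial | $m(1-m/n)$ | $\Phi(z)\le F$ | [1, 17] |
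| Negative binomial | $m(1+\alpha m)$ | $\Phi(z)\le H_{1/\alpha}(z)\le F$ | [7] |
| Gamma | $cm^2$ | $\Phi(z)\le F$ | [1, 8] |
| Inverse Gaussian | $cm^3$ | $\Phi(z)\le F$ | [7] |
| Ressel | $cm^2(1+\alpha m)$ | $\Phi(z)\le H_{1/c}(z)\le F$ | Theorems 2, 3 |
| Abel | $m(1+\alpha m)^2$ | $\Phi(z)\le H_{1/\alpha}(z)\le F$ | Theorem 4 |
| Takács | $m(1+\alpha m)(1+\alpha'm)$, $\alpha'<\alpha$ | $\Phi(z)\le H_{1/\alpha}(z)\le F$ | Theorem 4 |
| Strict arcsine | $m+c_3m^3$ | $\Phi(z)\le F$ | Theorem 5 |
| Large arcsine | $m+c_2m^2+c_3m^3$ | $\Phi(z)\le F$ | Theorem 5 |
| Hyperbolic | $(1+m^2)/n$ | $1-H_n(-z)\le F\le H_n(z)$ | Theorem 6 |

*Table 2. Variance functions of degree at most 3.*

## 9 Discussion

Let $V$ be of continuous type and write $D=D(x\Vert\mu)$. For $x>\mu$, Theorem 3 gives

$$\Pr(\bar X_n>x)\le\Phi\big(-(2nD)^{1/2}\big)\le\frac{e^{-nD}}{(4\pi nD)^{1/2}} .$$

This supplies the factor of order $n^{-1/2}$ that the Chernoff bound lacks. For $x<\mu$ it gives the converse bound $\Pr(\bar X_n\le x)\ge\Phi(-(2nD)^{1/2})$.

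In statistical terms, the likelihood ratio test against larger means, used with a Gaussian critical value, is conservative for every sample size. Its size increases with $n$ to the nominal level. The test against smaller means approaches its nominal level from above.

The condition $p\ge2$ cannot be replaced by $p>1$, so it is not enough that $V$ is increasing and convex. As $p\downarrow1$, the distribution with mean $0.9$ and variance function $m^p$ converges to a Poisson distribution. Hence $\Pr(X\le0.9)$ tends to $e^{-0.9}$, which is less than $\Phi(0)=1/2$.

Nor can the real zeros in Theorem 1 be replaced by nonnegative coefficients. For $V=m(1+Cm^2)(1+\alpha m)$, expansion of the generating function gives

$$P^\mu(\{2\})=\frac{1+\alpha}2\,w^2e^{-D(0\Vert\mu)},\qquad w=\mu\exp\int_0^\mu\Big(\frac1{V(u)}-\frac1u\Big)du .$$

Hence $P^2(\{2\})\sim(1+\alpha)/(2C)$ as $C\to\infty$. For fixed $C$ we have $\Pr(X\ge2)\sim e^{-z^2/2}P^2(\{2\})$ as $z=G(2;\mu)\to\infty$. So for large $C$ and $z$, the probability $\Pr(X<2)$ is smaller for $\alpha=1$ than for $\alpha=0$, contrary to the ordering in Theorem 1.

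The Gaussian bound may be more robust than the comparison theorem. We have proved it for variance functions with nonnegative coefficients when the zeros are real or the degree is at most 3. We do not know whether it holds for all polynomials with nonnegative coefficients that vanish at $0$. It also remains open whether the Abel, Takács and arcsine families have a continuous partner with an intersection property, as the negative binomial family has in the Gamma family [7].
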